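# Relative-error testing of union-closedness and other closure properties

Claude

*Autonomous unpublished manuscript*

## Abstract

A *relative-error* tester for $f:\{0,1\}^n\to\{0,1\}$ may query $f$ and draw uniform samples from $f^{-1}(1)$, and distance is measured as a fraction of $|f^{-1}(1)|$. For functions with at most $N$ satisfying assignments, monotonicity and unateness are testable with $\tilde O(\log(N)/\varepsilon)$ oracle calls. Chen, Palit, Peshawaria, Pires, Servedio and Zhang asked whether $N$ also governs the complexity of other "semantic" properties, such as union-closedness.

We give a one-sided non-adaptive tester for union-closedness that, given $N$, makes $O(N^{2/3}/\varepsilon^{1/3})$ calls. This is optimal, even among two-sided adaptive testers, when $n\ge CN\log N$ and $C/N\le\varepsilon\le\varepsilon_0$ for absolute constants $C,\varepsilon_0$. In terms of $n$ alone, $2^{\Omega(n)}$ calls are necessary, whereas $2^{\tilde O(\sqrt n)}$ queries are known to suffice in the standard model.

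We then classify all classes of Boolean functions that are closed under conjunction, substitution of variables and constants, and existential quantification. For small constant $\varepsilon$, the complexity of each is $O(1)$, $(\log N)^{\Theta(1)}$, $\min(n,N)^{\Theta(1)}$ or $\exp((\log N)^{\Theta(1)})$, and we determine which. The second behavior occurs only for monotonicity, up to complementing all inputs and conjoining literals.

## 1 Introduction

A Boolean function $f:\{0,1\}^n\to\{0,1\}$ is *union-closed* if $f(x)=f(y)=1$ implies $f(x\vee y)=1$. After all inputs are complemented, these are exactly the functions computed by Horn formulas. Chen, De, Li, Nadimpalli and Servedio [CDL+24] began the study of this property in the standard testing model. They gave a tester with $\mathrm{poly}(n^{\sqrt{n\log(1/\varepsilon)}},1/\varepsilon)$ queries and ruled out non-adaptive testers with $\mathrm{poly}(n,1/\varepsilon)$ queries.

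The standard model regards every sparse function as close to the constant $0$. The *relative-error* model of [CDH+25] instead uses the distance
$$\mathrm{reldist}(f,g)=\frac{|f^{-1}(1)\,\triangle\, g^{-1}(1)|}{|f^{-1}(1)|}.$$
Besides the membership oracle $\mathrm{MQ}(f)$, the tester has an oracle $\mathrm{SAMP}(f)$ that returns a uniform satisfying assignment.

This model has been studied one class at a time. Conjunctions, decision lists, juntas and $s$-term DNFs have testers whose complexity is independent of $n$ [CPPS25a, CPPS25b, CPPS26]. Halfspaces need $\tilde\Omega(\log n)$ calls [CDH+26a]. Monotonicity [CDH+25] and unateness [CPP+25] are testable with $\tilde O(\log(N)/\varepsilon)$ calls when $|f^{-1}(1)|\le N$, and the dependence on $N$ is nearly optimal [CCC+25].

**This work: closure properties.** The authors of [CPP+25] observed that monotonicity and unateness are defined by the behavior of $f$ rather than by a representation of it. They asked whether sparsity determines the complexity of other such properties, and named union-closedness and intersectingness. We answer this for both. We also treat the whole family of closure properties behind Schaefer's dichotomy theorem [Sch78].

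### 1.1 Our results

We identify $f$ with the nonempty set $A=f^{-1}(1)$, and strings with subsets of $[n]$. Let $Q_{\mathcal C}(n,N,\varepsilon)$ be the least number of oracle calls of a two-sided adaptive $\varepsilon$-tester for $\mathcal C$ that is promised $|A|\le N$. We always assume $N\le 2^n$, and write $\mathsf{UC}$ for the class of union-closed functions.

**Upper bounds.**

**Theorem 1 (One-sided non-adaptive algorithm).** *There is a one-sided, non-adaptive relative-error $\varepsilon$-tester for union-closedness that, given $N\ge|A|$, makes $O(N^{2/3}/\varepsilon^{1/3})$ oracle calls.*

The analysis rests on a stability theorem for set systems. Let $\langle S\rangle$ be the family of unions of nonempty subfamilies of $S$. Let $A_p$ contain each member of $A$ independently with probability $p$.

**Theorem 2 (Stability).** *There is a constant $C_0\ge1$ with the following property. Let $A$ be a finite family of sets, $0<p_0\le1/2$ and $t\ge0$. If $\Pr\big[|\langle A_{p_0}\rangle\setminus A|\le t\big]\ge1/8$, then some union-closed family $B$ satisfies*
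$$|A\,\triangle\, B|\le C_0\,\frac{t+\ln^2(1/p_0)}{p_0^2}.$$

**Lower bounds.**

**Theorem 3 (Adaptive lower bounds).** *There are constants $C,c,\varepsilon_0>0$ such that:*

*(a) If $C/N\le\varepsilon\le\varepsilon_0$ and $n\ge CN\log N$, then $Q_{\mathsf{UC}}(n,N,\varepsilon)=\Omega(N^{2/3}/\varepsilon^{1/3})$.*

*(b) If $C\le N\le2^n$, then $Q_{\mathsf{UC}}(n,N,1/3)\ge N^{c}$. In particular, $2^{\Omega(n)}$ calls are needed without a promise on $|A|$.*

**A classification.** Call a class of Boolean functions *closed* if it contains the constants and is closed under conjunction, substitution of variables or constants for variables, and existential quantification. Equivalently, it consists of the functions definable from some set of constraints by existentially quantified conjunctions with constants. The *dual* of a class is obtained by complementing all inputs, and has the same complexity. A *negative clause* is an OR of negated variables.

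**Theorem 4 (Classification).** *Up to duality, every closed class $\mathcal C$ consists of the constant $0$ and all conjunctions of the constraints in one of the lists below. There is an $\varepsilon_{\mathcal C}>0$ such that for each fixed $0<\varepsilon\le\varepsilon_{\mathcal C}$, all sufficiently large $N$ and all $n\ge\log N$, the value $Q_{\mathcal C}(n,N,\varepsilon)$ is as shown.*

| Type | Constraints (alternatives are separated by semicolons) | $Q_{\mathcal C}$ |
|---|---|---|
| A | arbitrary; linear equations over $\mathbb F_2$; literals, $x=y$, $x\ne y$; literals, $x=y$; literals; negative literals; none | $O(1)$ |
| B | negative clauses; negative clauses, literals | $(\log N)^{\Theta(1)}$ |
| C1 | clauses of width $\le2$; negative clauses of width $\le k$ (for a fixed $k\ge2$), either alone, or with literals, or with literals and $x=y$, or with literals and $x\to y$ | $\min(n,N)^{\Theta(1)}$ |
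| C2 | negative clauses, literals, $x=y$ | $\min(n,N)^{\Theta(1)}$ |
| C3 | literals, $x\to y$ | $\min(n,N)^{\Theta(1)}$ |
| D1 | negative clauses, literals, $x\to y$ | $\exp((\log N)^{\Theta(1)})$ |
| D2 | Horn clauses | $N^{\Theta(1)}$ |

*All the upper bounds are achieved with one-sided error.*

One of the lower bounds also applies to $k$-CNFs, which for $k\ge3$ do not form a closed class.

**Theorem 5 ($k$-CNFs).** *For each fixed $k\ge2$ there is an $\varepsilon_k>0$ such that relative-error $\varepsilon_k$-testing of $k$-CNFs requires $\Omega(\sqrt n)$ oracle calls.*

### 1.2 Discussion

A recurring question is how much harder relative-error testing can be than standard testing for a natural class; see [CDH+26b]. The one large gap reported there is for halfspaces, a constant against $\tilde\Omega(\log n)$. Theorem 3 gives $2^{\tilde O(\sqrt n)}$ against $2^{\Omega(n)}$. Theorem 5 gives a constant against $\Omega(\sqrt n)$. Indeed, every $k$-CNF is $\tau$-close to one with $(k\log(1/\tau))^{O(k)}$ clauses [GMR13], so the implicit-learning tester of [DLM+07] applies in the standard model.

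Theorem 4 also shows that having a semantic definition does not predict complexity. Affine subspaces, 2-CNFs and union-closed families are defined by closure under $x\oplus y\oplus z$, majority and $\vee$ respectively, and they have three different types. Closure operations were used in [CVY16] to classify a different testing problem, in which the formula is known and an assignment is tested.

We do not determine the exact exponents for type C, or the exponent of union-closedness when $n=O(\log N)$. We also do not know whether type D1 needs $2^{\Omega(n)}$ calls.

## 2 Techniques

### 2.1 Upper bounds

Our union-closedness tester draws a sample $S$ and queries uniformly random members of $\langle S\rangle$. The difficulty in analyzing it is that repairs interact. Adding a missing union can create new violations, and so can deleting a set.

We assign each set $z$ a weight $g(z)$, roughly the probability that a sample of rate $p$ generates it. We can afford to add all missing sets of weight above a threshold $\theta\approx p$. Consider a minimal generated set $z$ of smaller weight, and a maximal generated set $x\subsetneq z$. Deleting the family $Y$ of members that lie inside $z$ but not inside $x$ stops $z$ from being generated. On the other hand, any one member of $Y$ turns $x$ into $z$. So when $|Y|\le1/p$ we expect $g(z)\gtrsim p^2|Y|$, which pays for the deletion. Choosing $\theta$ at random handles larger $Y$.

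The other testers adapt known ideas: Occam's razor [BEHW87], linearity testing [BLR93], and the monotonicity tester of [CDH+25]. As in [CPP+25], samples are used to choose the coordinates on which the monotonicity tester runs.

### 2.2 Lower bounds

For Theorem 3(a), violations are rare pairs of points in a projective plane. They are hidden among decoy lines, many of which also contain exactly two sampled points. Heavy elements mask collisions among light ones in a similar way in the hard instances for closeness testing of distributions [BFR+13].

Type D1 consists of the down-sets of sublattices of the cube. Auxiliary variables and implications can simulate ferromagnetic weights, a device familiar from approximate counting [DGGJ04]. We use it to build a down-set with two heavy parts, one below the other, and then delete the lower part. Its location is determined by the sizes of sets that the tester cannot count.

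## 3 Preliminaries

### 3.1 Relative-error testing

Throughout, $0<\varepsilon\le1$ and $\log$ is to base 2. A set $A$ is *$\varepsilon$-far* from $\mathcal C$ if $|A\triangle B|\ge\varepsilon|A|$ for all $B\in\mathcal C$. A tester must accept members of $\mathcal C$ and reject $\varepsilon$-far sets, each with probability at least $2/3$. It is *one-sided* if it always accepts members. It is *non-adaptive* if it draws its samples and then makes one round of queries.

A *violating triple* is $(x,y,x\cap y)$ with $x,y\in A$ and $x\cap y\notin A$. A set with $\varepsilon|A|$ disjoint violating triples is $\varepsilon$-far from Horn.

If a closed class contains the literal $\bar x$, then adding variables that are fixed to $0$ preserves membership, size and distance to the class. We use this padding without comment.

**Fact 6.** *(a) [CDH+25] Given $N\ge|A|$, monotonicity has a one-sided relative-error tester making $O(\log(2N)/\varepsilon)$ calls. (b) [CWX17] For some constant $\varepsilon_1>0$, two-sided adaptive $\varepsilon_1$-testing of monotonicity on $d$ variables in the standard model needs $\tilde\Omega(d^{1/3})$ queries.*

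### 3.2 Closed classes

The following is the idempotent part of Post's lattice [Pos41], read through the Galois connection of [Gei68]. The descriptions by constraints are in [CKZ08].

**Fact 7.** *Up to duality, every closed class that contains the function $x=y$ appears in the table of Theorem 4. A set is Horn if and only if it is closed under intersection. An affine subspace is definable by literals, equalities and disequalities if and only if it is closed under majority. It is definable by literals and equalities if and only if it is closed under intersection.*

Constraint languages that cannot express equality were studied in [ABI+09]. We prove the statement that we need.

**Lemma 8.** *Up to duality, a closed class that does not contain $x=y$ is defined by the negative clauses of width at most $k$, for some $0\le k\le\infty$, possibly together with the positive literals.*

*Proof.* Consider a prime implicate of a satisfiable $f\in\mathcal C$. Let $I$ be its set of variables and $a\in\{0,1\}^I$ its falsifying assignment. Let $f_I\in\mathcal C$ be obtained by quantifying all other variables. Then $f_I(a)=0$, and by primality $f_I$ is $1$ on every neighbor of $a$.

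For distinct $i,j\in I$, fix the remaining variables as in $a$ to obtain a binary function $R\in\mathcal C$. If $a_i\ne a_j$, then $R(x,y)\wedge R(y,x)$ is equality. So no prime implicate mixes signs. If one such $R$ has $a_i=a_j=0$ and another has $a_i=a_j=1$, their conjunction is $x\ne y$, which again defines equality.

Thus, up to duality, every prime implicate of a member of $\mathcal C$ is a negative clause or a positive literal. In either case $f_I$ equals the implicate. For a negative clause this holds because no variable of $I$ is forced to $1$, so $f_I$ is a down-set. Hence $\mathcal C$ contains these implicates, and it contains all narrower negative clauses by substitution. ∎

## 4 Relative-error testing of union-closedness

> **Algorithm 1: Union-Tester**
>
> **Input:** $\mathrm{MQ}(f)$, $\mathrm{SAMP}(f)$, a bound $N\ge|A|$, and $\varepsilon$.
>
> 1. Set $s=\lceil C_1N^{2/3}/\varepsilon^{1/3}\rceil$, for a large constant $C_1$.
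> 2. Draw a family $S$ of $s$ samples.
> 3. Query $s$ independent uniform members of $\langle S\rangle$.
> 4. Reject if any answer is $0$, and accept otherwise.

### 4.1 Proof of Theorem 1 assuming Theorem 2

**Query complexity and completeness.** The algorithm is non-adaptive and makes $2s$ calls. If $A$ is union-closed then $\langle S\rangle\subseteq A$, so it accepts.

**Soundness.** Suppose $A$ is $\varepsilon$-far. Put $M=|A|$ and $p_0=(\varepsilon M)^{-1/3}$, so that $s\ge C_1p_0M$. If $X=|\langle S\rangle\setminus A|$, each query rejects with probability at least $X/(X+M)$. Fix a constant $c_0\le1/2$ such that $C_0\ln^2(1/p)\le1/(4p)$ for all $p\le c_0$.

If $p_0>c_0$, then $s\ge C_1c_0M$. A fixed pair of members whose union is missing is sampled with probability at least $0.9$. The queries then reject with probability at least $0.9$.

Otherwise set $t=1/(4C_0p_0)\le M$. The bound in Theorem 2 is at most $1/(2p_0^3)=\varepsilon M/2$. Hence $|\langle A_{p_0}\rangle\setminus A|>t$ with probability more than $7/8$. A Poisson number of samples with mean $-M\ln(1-p_0)\le2p_0M$ produces a copy of $A_{p_0}$. By Markov's inequality, we can therefore couple so that $S\supseteq A_{p_0}$ with probability at least $0.9$.

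When $X>t$, each query rejects with probability at least $1/(8C_0p_0M)$, so some query rejects with probability at least $0.95$. The total failure probability is below $0.28$. ∎

**Remark (unknown $N$).** Draw samples until the first repetition, at time $\tau$, and use $N=100\tau^2$. Then $N\ge|A|$ with probability at least $0.99$, and $\mathbb E[N]=O(|A|)$. This gives a one-sided tester that is not told $N$ and makes $O(|A|^{2/3}/\varepsilon^{1/3})$ calls in expectation.

### 4.2 Proof of Theorem 2

#### 4.2.1 Generation probabilities

Let $\mathcal G=\{S\subseteq A:|\langle S\rangle\setminus A|\le t\}$. This is a decreasing event, so $F(p)=\Pr[A_p\in\mathcal G]$ is non-increasing. By the mean value theorem there is a $p\in[p_0/2,p_0]$ with $-F'(p)\le2/p_0$. Fix this $p$, and write $S=A_p$. We have $F(p)\ge1/8$.

For $Y\subseteq A$, let $S^Y$ be $S$ with the membership of each element of $Y$ resampled. Define
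$$\iota(y)=\Pr\big[S\in\mathcal G,\ S^{\{y\}}\notin\mathcal G\big],\qquad \iota(Y)=\sum_{y\in Y}\iota(y).$$
The Margulis–Russo formula gives $\iota(A)=-p(1-p)F'(p)\le2$. Resampling one element at a time preserves the distribution of $S$, so a union bound gives
$$\Pr\big[S\in\mathcal G,\ S^Y\notin\mathcal G\big]\le\iota(Y).\tag{1}$$

For $z\in\langle A\rangle$, define
$$g(z)=\Pr\big[S\in\mathcal G,\ z\in\langle S\rangle\big].$$
By the definition of $\mathcal G$,
$$\sum_{z\notin A}g(z)\le t.\tag{2}$$
We also use a formal symbol $\bot$ with $\bot\cup y=y$. It counts as always generated, so $g(\bot)=F(p)$.

**Lemma 9.** *Let $x\in\langle A\rangle\cup\{\bot\}$, let $z\ne x$, and let $Y\subseteq A$ be nonempty with $x\cup y=z$ for all $y\in Y$. Put $\pi=(1-p)^{|Y|}$. Then*
$$g(z)\ge g(x)-\pi\qquad\text{and}\qquad g(z)\ge(1-\pi)\,g(x)-\iota(Y).$$

*Proof.* If $S$ generates $x$ but not $z$, then $S\cap Y=\emptyset$. This gives the first inequality.

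For the second, consider the event that $S\in\mathcal G$, that $S$ generates $x$, and that $S^Y$ meets $Y$. By independence it has probability $(1-\pi)g(x)$. No member of $Y$ lies inside $x$, so on this event $S^Y$ also generates $x$, and hence $z$. Now apply (1), and note that $S^Y$ is distributed as $S$. ∎

Let $Z=\{z\in\langle A\rangle:g(z)<p/16\}$. For $z\in A$, Lemma 9 with $x=\bot$ and $Y=\{z\}$ gives $g(z)\ge p/8-\iota(z)$. So every $z\in Z\cap A$ has $g(z)<\iota(z)$. Together with (2),
$$\sum_{z\in Z}g(z)\le t+2.\tag{3}$$

#### 4.2.2 Pruning

Fix a threshold $\theta\in[p/32,p/16]$, to be chosen later. Start with $A'=A$, and repeat the following while $\langle A'\rangle$ has a member with $g<\theta$.

1. Let $z$ be an inclusion-minimal such member.
2. If no proper subset of $z$ lies in $\langle A'\rangle$, then $z\in A'$. In this case set $x=\bot$ and $Y=\{z\}$.
3. Otherwise let $x$ be a maximal proper subset of $z$ in $\langle A'\rangle$, and set $Y=\{y\in A':y\subseteq z,\ y\not\subseteq x\}$.
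4. Delete $Y$ from $A'$.

In each round $Y$ is nonempty and $g(x)\ge\theta$. Also $x\cup y=z$ for every $y\in Y$, by the maximality of $x$. After the round, $z\notin\langle A'\rangle$. So the rounds have distinct sets $z\in Z$ and disjoint families $Y$.

Let $B=\langle A'\rangle$ at termination. This family is union-closed, and all its members have $g\ge\theta$. By (2),
$$|B\setminus A|\le32t/p.\tag{4}$$

#### 4.2.3 Bounding the number of deletions

Let $L=\ln(32/p)>4$. For $0<u\le1$ put $\varphi(u)=\ln(1/u)+L\cdot\mathbf 1[u<1/L]$, and for $u\le0$ put $\varphi(u)=0$. Write $u_z=1-g(z)/\theta$.

**Claim 10.** *In each round, $p|Y|\le\varphi(u_z)+2L^2\iota(Y)/\theta$.*

*Proof.* Write $u=u_z>0$ and $\beta=\iota(Y)/\theta$. Since $g(x)\ge\theta$, Lemma 9 gives
$$\pi\ge\theta u\ge e^{-L}u\qquad\text{and}\qquad\pi\ge u-\beta.$$
If $\beta\le u/2$, the second bound gives $\ln(1/\pi)\le\ln(1/u)+2\beta/u$. Otherwise the first gives $\ln(1/\pi)\le\ln(1/u)+L$. In both cases
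$$p|Y|\le\ln(1/\pi)\le\ln(1/u)+L\min(1,2\beta/u).$$
The last term is at most $L$ if $u<1/L$, and at most $2L^2\beta$ otherwise. ∎

**Claim 11.** *If $\theta$ is uniform in $[p/32,p/16]$, then $\mathbb E[\varphi(u_z)]\le256\,g(z)/p$ for every $z\in Z$.*

*Proof.* If $g(z)\le p/64$, then $u_z\ge1/2$, so $\varphi(u_z)\le2g(z)/\theta\le64g(z)/p$.

Now suppose $g(z)>p/64$. The event $0<u_z\le r$ implies $0<\theta-g(z)\le rp/16$, so it has probability at most $2r$. The first term of $\varphi$ therefore contributes at most $\int_0^\infty2e^{-r}\,dr=2$. The second contributes at most $L\cdot2/L=2$. Finally, $4\le256g(z)/p$. ∎

The set $Z$ does not depend on $\theta$. By (3) and Claim 11 we can fix $\theta$ so that $\sum_{z\in Z}\varphi(u_z)\le256(t+2)/p$. Summing Claim 10 over the rounds, and using $\iota(A)\le2$, gives
$$|A\setminus B|\le\frac{256(t+2)+128L^2}{p^2}.$$
Together with (4) and $p\ge p_0/2$, this proves Theorem 2. ∎

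## 5 Testers for the other closed classes

### 5.1 A general tester

The next lemma is a one-sided form of the reduction from testing to learning, whose relative-error version appears in [CDH+25]. Let $\mathcal C_n$ denote the $n$-variable members of $\mathcal C$.

**Lemma 12.** *Every closed class has a one-sided tester making $O(\min(N,\log|\mathcal C_n|)/\varepsilon)$ calls.*

*Proof.* Draw that many samples, and let $B$ be the smallest member of $\mathcal C_n$ containing them. Query $O(1/\varepsilon)$ uniform points of $B$, and reject on any $0$. If $A\in\mathcal C$ then $B\subseteq A$, so the tester accepts.

The members of $\mathcal C_n$ have at most $\min(2^N,|\mathcal C_n|)$ distinct intersections with $A$. By a union bound over these, $|A\setminus B|\le\varepsilon|A|/2$ with probability at least $0.9$. If $A$ is $\varepsilon$-far, then $|B\setminus A|\ge\varepsilon|A|/2$, and each query rejects with probability at least $\varepsilon/3$. ∎

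### 5.2 Type A

The next lemma is classical; see [Fou77, BLR93]. Addition is over $\mathbb F_2$.

**Lemma 13.** *If $\Pr_{x,y,z\sim A}[x+y+z\notin A]\le\delta\le1/20$, then some affine subspace $V$ has $|A\triangle V|\le15\delta|A|$.*

*Proof.* The function $\rho(w)=\Pr_{x\sim A}[x+w\notin A]=|A\triangle(A+w)|/(2|A|)$ is subadditive. Fix $a\in A$ with $\mathbb E_{y\sim A}[\rho(a+y)]\le\delta$.

Suppose $\rho(w)\le2/5$. Averaging $\rho(w)\le\rho(a+y)+\rho(a+y+w)$ over $y\in A\cap(A+w)$ gives $\rho(w)\le10\delta/3\le4\delta$. Hence $H=\{w:\rho(w)\le1/5\}$ is a subspace on which $\rho\le4\delta$.

Since $\sum_w(1-\rho(w))=|A|$, we get $|H|\le|A|/(1-4\delta)\le(1+5\delta)|A|$. By Markov's inequality, $V=a+H$ misses at most $5\delta|A|$ points of $A$. The bound follows. ∎

**Lemma 14.** *Every class of type A has a one-sided tester making $O(1/\varepsilon)$ calls.*

For conjunctions of literals this was proved in [CPPS25a].

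*Proof.* The class of all functions needs no calls. To the six other classes, in the order listed, associate the coordinatewise operations
$$\psi(x,y,z,r)=x,\quad xy+yz+xz,\quad xy,\quad xr+y(1+r),\quad xr,\quad r.$$
A nonempty affine subspace $V$ belongs to the class exactly when $\psi(x,y,z,r)\in V$ for all $x,y,z\in V$ and $r\in\{0,1\}^n$. For the second and third operations this is Fact 7. The last three say that $V$ is a product set, a down-set and the whole cube, respectively.

The tester checks $x+y+z\in A$ on $O(1/\varepsilon)$ triples of samples. It then checks, a constant number of times, that $\psi(x,y,z,r)+v+v'\in A$, where $x,y,z,v,v'$ are samples and $r$ is uniform. Members of the class always pass.

Let $A$ be $\varepsilon$-far. By Lemma 13, either the first stage rejects with probability at least $0.9$, or $|A\triangle V|\le\varepsilon|A|/1000$ for an affine $V\notin\mathcal C$. In the latter case, some affine function $\lambda$ vanishes on $V$ while $\lambda\circ\psi$ does not vanish on $V^3\times\{0,1\}^n$. Since $\lambda\circ\psi$ has degree at most 2, it is nonzero on at least a quarter of that space.

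So if the five samples were uniform in $V$, then with probability at least $1/4$ the query would be uniform in a translate of $V$ disjoint from $V$. At most a $0.002$ fraction of such a translate lies in $A$. Sampling from $A$ instead changes probabilities by at most $0.005$. Each check in the second stage thus rejects with probability at least $1/5$. ∎

### 5.3 Types B and C2

**Lemma 15.** *Classes of type B have one-sided testers making $O(\log(2N)/\varepsilon)$ calls. The class of type C2 has one making $O(n/\varepsilon)$ calls.*

*Proof.* Negative clauses alone define the down-sets, which are covered by Fact 6(a). In the other two cases, call the positive literals, and for C2 also the equalities, the *side constraints*.

Let $V_s$ be the set of points satisfying every side constraint that holds on the first $s$ samples. As a poset, $V_s$ is a cube, and all its down-sets belong to $\mathcal C$. If $A\in\mathcal C$, then $A\cap V_s$ is a down-set of $V_s$.

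If $A\in\mathcal C$, the chain $V_1\subseteq V_2\subseteq\cdots$ grows at most $h$ times, where $h=n$ for type C2 and $h=\log N$ for type B. The latter bound holds because $A$ contains every set between $\bigcap A$ and the first sample.

The tester picks $s$ uniformly from $\{1,\dots,\lceil40(h+1)/\varepsilon\rceil\}$. It rejects if the chain has grown more than $h$ times by step $s$. Otherwise it runs the tester of Fact 6(a) for down-sets on $A\cap V_s$, with distance $\varepsilon/2$, a constant number of times. It supplies the samples by rejection sampling, and accepts if it exceeds a large constant times their required number. This tester is one-sided.

Let $\mu_s=|A\setminus V_s|/|A|$, which is the conditional probability that the chain grows at the next step. Let $G_s$ be the event that it has grown at most $h$ times so far. Then $\sum_s\mathbb E[\mu_s\mathbf 1_{G_s}]\le h+1$. So for our random $s$, the probability that $G_s$ holds and $\mu_s>\varepsilon/2$ is at most $1/20$.

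If $A$ is $\varepsilon$-far and $\mu_s\le\varepsilon/2$, then $A\cap V_s$ is $\varepsilon/2$-far from the down-sets of $V_s$, and each sample lands in $V_s$ with probability at least $1/2$. The tester then rejects with probability at least $0.9$. ∎

## 6 Lower bounds

By duality, we prove Theorem 3 for intersection-closed families.

### 6.1 A tight lower bound: Proof of Theorem 3(a)

#### 6.1.1 Distributions $\mathcal D_{\rm yes}$ and $\mathcal D_{\rm no}$

Take a projective plane with $m$ points, $m$ lines and $d\ge\sqrt m$ points on each line, where $N/10\le m\le(N-1)/2$. A plane whose order is a suitable power of two will do. Set
$$\eta=12\varepsilon,\qquad p=(\eta m)^{-1/3},\qquad\rho=\frac1{4pd}.$$
We choose $\varepsilon_0$ and $C$ so that $\eta\le10^{-3}$ and $\eta m$ is large. Note that $pd\ge m^{1/6}$.

Independently for each line $\ell$, draw a fair bit $b_\ell$ and a set $T_\ell\subseteq\ell$ as follows.

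- If $b_\ell=1$, each point of $\ell$ joins $T_\ell$ independently with probability $\rho$.
- If $b_\ell=0$ in $\mathcal D_{\rm yes}$, then $T_\ell$ is a uniform single point with probability $2\eta$, and is empty otherwise.
- If $b_\ell=0$ in $\mathcal D_{\rm no}$, then $T_\ell$ is a uniform pair with probability $\eta$, and is empty otherwise.

There is one coordinate for each line. Each point $j$ also has a private block of $2\lceil\log N\rceil$ coordinates, with a uniform nonempty subset $W_j$ as its *tag*. This uses $O(N\log N)$ coordinates. Put
$$P_j=\{\ell:j\in T_\ell\}\cup W_j,\qquad A=\{\emptyset\}\cup\{\{\ell\}:b_\ell=1\}\cup\{P_1,\dots,P_m\}.$$
Then $|A|\le2m+1\le N$.

**Lemma 16.** *Every $A\sim\mathcal D_{\rm yes}$ is intersection-closed. With probability at least $0.95$, $A\sim\mathcal D_{\rm no}$ is $\varepsilon$-far from intersection-closed.*

*Proof.* For $j\ne j'$, the set $P_j\cap P_{j'}$ is empty or equals $\{\ell\}$ with $j,j'\in T_\ell$. In $\mathcal D_{\rm yes}$ the latter forces $b_\ell=1$.

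In $\mathcal D_{\rm no}$, call $\ell$ *bad* if $b_\ell=0$ and $T_\ell$ is a pair. Each bad line gives a violating triple. With probability at least $0.99$ there are at least $3\eta m/8$ bad lines.

A given bad pair meets another with probability at most $2(d-1)\eta/d\le2\eta$. By Markov's inequality, at most $\eta m/8$ bad pairs do so, except with probability $8\eta$. This leaves $\eta m/4\ge\varepsilon|A|$ disjoint violating triples. ∎

#### 6.1.2 Indistinguishability

Consider an algorithm making $q\le10^{-6}pm$ calls. We simulate its oracles. In advance, draw $100q$ independent uniform *tickets* from the set consisting of the points, the lines and $\emptyset$. Let $J$ be the set of points drawn.

To produce a sample, take the next ticket. Return $P_j$ for a point $j$, and $\emptyset$ for $\emptyset$. For a line $\ell$, read $b_\ell$; return $\{\ell\}$ if it is $1$, and otherwise try again. The result is uniform in $A$. Each ticket succeeds with probability at least $1/2$, so the tickets run out with probability at most $0.02$.

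Answer a query $\{\ell\}$ by reading $b_\ell$. Answer $1$ on $\emptyset$ and on $P_j$ for $j\in J$, and answer $0$ elsewhere. An answer is wrong only if the query guesses a tag $W_j$ with $j\notin J$. The simulation never reads those tags, so this has total probability $O(q/N^2)=o(1)$.

Apart from tickets and tags, the simulation depends only on the sets $O_\ell=T_\ell\cap J$ and on at most $101q$ adaptively chosen bits $b_\ell$. By a Chernoff bound, with probability $1-o(1)$ every line has $|J\cap\ell|\le2pd=1/(2\rho)$. Fix tickets for which this holds, and let $\kappa=128/(pm)$.

**Claim 17.** *For each line $\ell$ and each $o\subseteq J\cap\ell$, the probability $a=\Pr[b_\ell=1,O_\ell=o]$ is the same in both distributions. The two values of $\Pr[b_\ell=0,O_\ell=o]$ differ by at most $\kappa a$.*

*Proof.* Let $k=|J\cap\ell|$. In both distributions,
$$a=\tfrac12\rho^{|o|}(1-\rho)^{k-|o|}\ge\rho^{|o|}/4.$$
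Put $\gamma=\eta/(d(d-1))$, and compare the two values of $\Pr[b_\ell=0,O_\ell=o]$.

- For $|o|\ge3$, both vanish.
- For $|o|=2$, they are $0$ and $\gamma$.
- For $|o|=1$, they are $\gamma(d-1)$ and $\gamma(d-k)$.
- For $o=\emptyset$, they differ by $\gamma\binom k2$, since the total masses are equal.

So the difference is at most $\gamma\rho^{|o|-2}\le(4\gamma/\rho^2)\,a\le128\eta p^2a=\kappa a$. ∎

By the claim, the two laws of $O_\ell$ have $\chi^2$-divergence, and hence Kullback–Leibler divergence, at most $\kappa^2$. The lines are independent and $m\kappa^2=O(m^{-1/3})$. By Pinsker's inequality, the two laws of $(O_\ell)_\ell$ are within $o(1)$ in total variation.

Given $(O_\ell)_\ell$, the bits $b_\ell$ are independent. The two conditional means of $b_\ell$ have the form $a/(a+c)$ and $a/(a+c')$ with $|c-c'|\le\kappa a$, so they differ by at most $\kappa$. We can therefore couple all the bits that are read, except with probability $101q\kappa<0.02$.

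Altogether, the algorithm's acceptance probabilities differ by at most $0.06+o(1)$. By Lemma 16, those of a tester differ by at least $0.28$. Since $pm=\Theta(N^{2/3}/\varepsilon^{1/3})$, the theorem follows. ∎

### 6.2 A simulation lemma

In the remaining constructions, the answers to queries can be guessed from the samples. A *view* is a list of $q$ points, possibly with extra information.

**Lemma 18.** *For $b\in\{\mathrm{yes},\mathrm{no}\}$, let $A_b$ be a random set and $V_b$ a random view. Suppose that:*

1. *The joint law of $A_b$ and the points of $V_b$ is within $\delta$, in total variation, of the law of $A\sim\mathcal D_b$ together with $q$ samples from $A$.*
2. *$V_{\rm yes}$ and $V_{\rm no}$ have the same law.*
3. *For every view $V$ and point $y$ there is a guess for "$y\in A_b$", not depending on $b$, that is wrong with probability at most $\delta/q$ given $V_b=V$.*

*Then the acceptance probabilities of any $q$-call algorithm on $\mathcal D_{\rm yes}$ and $\mathcal D_{\rm no}$ differ by at most $4\delta$.*

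*Proof.* Run the algorithm with samples taken from the view and with guessed answers. This run has the same law for both values of $b$. Its queries are determined by the view and the algorithm's coins, so all guesses are right except with probability $\delta$. It is thus within $2\delta$ of each real run. ∎

We apply the lemma with $\delta=1/100$. Conditioning on an event of probability at least $1-\delta$ is one way to satisfy item 1.

### 6.3 An exponential lower bound: Proof of Theorem 3(b)

Let $k$ be the largest multiple of 6 with $14k\le\log N$. A greedy choice and Hoeffding's inequality give a family $K$ of $2^{\Omega(k)}$ subsets of $[k]$, each of size $k/2$, with pairwise intersections of size at most $k/3$.

Independently for each $x\in K$, let $U_x$ consist of one uniform $(k/2)$-subset of $[k]$ in $\mathcal D_{\rm yes}$, and of two distinct uniform ones in $\mathcal D_{\rm no}$. Let $A$ consist of the tuples $(x,z^1,\dots,z^{12},u)$ of subsets of $[k]$ in which every $z^j\subseteq x$ and
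$$|x|\le k/3\qquad\text{or}\qquad x\in K\text{ and }u\in U_x.$$
At most $2^k2^{4k}2^k=2^{6k}$ tuples are of the first kind. Each pair $(x,u)$ of the second kind contributes exactly $2^{6k}$ tuples.

In $\mathcal D_{\rm yes}$, two members either share $(x,u)$ or have an intersection of the first kind, so $A$ is intersection-closed. In $\mathcal D_{\rm no}$, each choice of $x\in K$ and $z^1,\dots,z^{12}$ gives a violating triple. These $|K|2^{6k}\ge|A|/3$ triples are disjoint.

Condition on the samples having distinct members of $K$ as first components. This fails with probability $O(q^2/|K|)$, and the conditioned samples have the same law in both cases. Guess $1$ exactly on the members of the first kind and on the members whose pair $(x,u)$ was sampled. A guess is wrong with probability at most $2/(\binom k{k/2}-1)$. Lemma 18 therefore applies with $q=2^{\Omega(k)}=N^{\Omega(1)}$. ∎

### 6.4 Down-sets of lattices

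**Lemma 19.** *For the class of type D1 and all large $N\le2^n$,*
$$Q(n,N,10^{-4})\ge\exp\Big(\Omega\big(\sqrt{\log N/\log\log N}\big)\Big).$$

For large even $k$, we prove a lower bound of $q=2^{k/2}$ using $O(k^2\log k)$ variables. The lemma follows by taking $k$ maximal such that this number is at most $\log N$.

#### 6.4.1 Down-sets of hidden size

Let $\ell=200k$. Encode partial assignments to $\ell$ bits as subsets of $[\ell]\times\{0,1\}$, and call a partial assignment *small* if its size is at most $\ell/10$. For $M\le2^{14k}$, let $D(M)$ consist of the small partial assignments and all subsets of $M$ independent uniform full assignments $\tau_1,\dots,\tau_M$.

There are at most $2^{0.57\ell}$ small partial assignments. Two independent full assignments have $(3/2)^\ell\le2^{\ell-83k}$ common subsets in expectation. By Markov's inequality, the following hold except with probability $2^{-30k}$:

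- $|D(M)|=(1\pm2^{-30k})M2^\ell$.
- A uniform subset of a uniformly chosen $\tau_j$ is within $2^{-30k}$ of uniform on $D(M)$.

The size estimates below assume this event for all $k$ of the down-sets used.

#### 6.4.2 Distributions $\mathcal D_{\rm yes}$ and $\mathcal D_{\rm no}$

Define a lattice $\Lambda$ by the following $O(k^2)$ variables and implications.

- There are control variables $c_1,\dots,c_k$.
- For each $i$ there is a block $v_i\subseteq[\ell]\times\{0,1\}$, each of whose variables implies $c_i$.
- For each $(i,j)\in[k]^2$ there are 8 *weight variables*, each implied by $c_i$ and also by $c_j$.
- For each $i$ there are $\ell-2k$ further weight variables, each implied by $c_i$.

For $x\in\Lambda$, let $T(x)=\{i:c_i=0\}$. If $|T(x)|=t$, the implications leave $8t^2+(\ell-2k)t$ weight variables free.

In $\mathcal D_{\rm yes}$, set $M_i=2^{8k}$ for all $i$. In $\mathcal D_{\rm no}$, draw a uniform $T^*\subseteq[k]$ of size $k/2$, and set $M_i=2^{2k}$ for $i\in T^*$ and $M_i=2^{14k}$ otherwise. Draw independent $D_i\sim D(M_i)$. Let
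$$B=\{x\in\Lambda:v_i\in D_i\text{ for all }i\},\qquad B_T=\{x\in B:T(x)=T\}.$$
In both cases $|B_\emptyset|=(1\pm2^{-20k})W$, where $W=2^{k(\ell+8k)}$. For $|T|=t$,
$$\frac{|B_T|}{|B_\emptyset|}=(1\pm o(1))\,\frac{2^{8t^2-2kt}}{\prod_{i\in T}M_i}.$$

In the yes case, the last fraction is $2^{8t^2-10kt}\le2^{-2k}$ for $T\ne\emptyset$.

In the no case, it is $2^{8t(t-k/2)-12kj}$, where $j=|T\setminus T^*|$. This equals $1$ for $T=T^*$. If $j\ge1$, then $t-k/2\le j$, so the exponent is at most $-4k$. If $j=0$ and $0<t<k/2$, the exponent is at most $-8(k/2-1)\le-2k$.

Put $B'=B$ in the yes case and $B'=B\setminus B_{T^*}$ in the no case. In both cases $|B'\setminus B_\emptyset|\le2^{1-k}W$.

We next add points that prevent a nearby formula from using implications that fail on $\Lambda$. There are fixed *anchors* $a^1,\dots,a^h\in\Lambda$, with $h=O(\log k)$ a power of two, whose blocks are all small and which have the following property:

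> If some point of $\Lambda$ sets a variable $\alpha$ to $1$ and a variable $\beta$ to $0$, then so do at least $h/1000$ anchors.

To see this, draw each anchor as follows. Choose the control variables uniformly. For each $i$ with $c_i=1$, let $v_i$ be a uniform partial assignment of size $\ell/10$. Choose the free weight variables uniformly. The variables $\alpha,\beta$ involve at most four control variables, so the required pattern has probability at least $\frac1{16}\cdot\frac1{20}\cdot\frac12=\frac1{640}$. Chernoff and union bounds give the property.

Add $h$ new blocks of $\log(W/h)$ variables each. Let $E_j$ be the set of points $(a^j,e)$ in which $e$ is nonzero and supported on the $j$-th new block. The set to be tested is
$$A=(B'\times\{0\})\cup E_1\cup\dots\cup E_h,\qquad |A|=(2\pm O(2^{-k}))W.$$

**Claim 20.** *Every yes-instance is in the class. With probability $1-o(1)$, a no-instance is $10^{-4}$-far from it.*

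*Proof.* Extend $\Lambda$ by requiring each variable of the $j$-th new block to imply every variable that is $1$ in $a^j$. Since $a^j\in B$, a yes-instance is a down-set of this lattice. It is therefore defined by the implications together with negative clauses.

For a no-instance, suppose that $A'$ is in the class and $|A\triangle A'|\le3\cdot10^{-4}\,W$. Then $A'$ is disjoint from fewer than $h/1000$ of the sets $E_j$.

Call $y\in B_{T^*}$ *covered* if $y\le x$ for some $x\in B_\emptyset$ with $(x,0)\in A'$. Each $y\in B_{T^*}$ lies below every $x\in B_\emptyset$ that has the same blocks $(v_i)_{i\notin T^*}$. This tuple of blocks has the same distribution for uniform points of $B_{T^*}$ and of $B_\emptyset$. Hence at least $99\%$ of $B_{T^*}$ is covered.

We claim that $(y,0)\in A'$ whenever $y$ is covered, say by $x$. The point $(y,0)$ satisfies the negative clauses of $A'$ because $(x,0)$ does. Suppose it violates an implication $\alpha\to\beta$ that holds on $A'$. This case includes positive literals $\beta$, since we may take any $\alpha$ with $y_\alpha=1$. If $\beta$ is a new variable, then $(x,0)$ violates the implication as well. Otherwise at least $h/1000$ anchors violate it, and hence so does a point of $A'$. Both are impossible.

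Thus $|A'\setminus A|\ge0.99|B_{T^*}|>W/2$, a contradiction. ∎

#### 6.4.3 Proof of Lemma 19

Up to total variation $O(2^{-k})$, a sample can be generated as follows. With probability $1/2$, take a uniform point of $\bigcup_jE_j$. Otherwise, for each $i$ choose a uniform index in $[M_i]$, let $v_i$ be a uniform subset of the corresponding full assignment, and output the resulting point of $B_\emptyset\times\{0\}$.

The view consists of $q$ such samples and the full assignments used, without their indices. Condition on no index being repeated within any block. This fails with probability at most $kq^22^{-2k}$, and its probability does not depend on $T^*$. The view then has the same law in both cases. Given the view, $T^*$ and the unused full assignments remain uniform.

Guess according to the yes-construction built from the revealed full assignments alone. A guess is wrong only if the query has control pattern $T^*$, or if one of its blocks is not small and lies inside an unused full assignment. This has probability at most
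$$\binom k{k/2}^{-1}+k\,2^{14k}\,2^{-20k}=o(1/q).$$
Lemma 18 and Claim 20 finish the proof. ∎

### 6.5 Polynomial lower bounds

**Lemma 21.** *Let $\mathcal C$ be a class and $\nu=\min(n,N)$. In each case below, the bound holds for some constant $\varepsilon>0$, which in case 1 depends on the fixed $k\ge2$.*

1. *If $\mathcal C$ contains the negative 2-CNFs and consists of $k$-CNFs, then $Q_{\mathcal C}=\Omega(\nu^{1/2})$.*
2. *If $\mathcal C$ contains the conjunctions of equalities and negative clauses of width at most 2, and consists of Horn functions, then $Q_{\mathcal C}=\Omega(\nu^{1/2})$.*
3. *If $\mathcal C$ has type C3, then $Q_{\mathcal C}=\Omega(\nu^{1/3})$.*

*Proof.* Let $m=\lfloor c\nu\rfloor$ for a small constant $c$. Unused variables are fixed to $0$.

**Cases 1 and 2.** We use two gadgets $G_{\rm yes},G_{\rm no}\subseteq2^{[r]}$, with $r$ constant. Both contain $\emptyset$, and they have equally many sets of each size. An instance is the union of $m$ copies of a gadget on disjoint blocks, with the $rm$ coordinates permuted uniformly.

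In case 1, $G_{\rm yes}$ consists of $\binom{k+1}i$ copies of $2^{[i]}$ for each $i\in[k]$ with $k-i$ even, all on disjoint coordinates. The gadget $G_{\rm no}$ consists of the analogous copies for odd $k-i$, together with all proper subsets of a further $(k+1)$-set $I$. The counts agree because
$$\binom{k+1}j=\sum_{i=j}^k(-1)^{k-i}\binom{k+1}i\binom ij\qquad(1\le j\le k).$$
A yes-instance is a negative 2-CNF. Any $k$-CNF that accepts all $k$-subsets of $I$ also accepts $I$, since each clause omits some variable of $I$. So a no-instance needs a separate change in each copy, and is $\Omega_k(1)$-far from $k$-CNFs.

In case 2, take $G_{\rm yes}=\{\emptyset,\{1,2\},\{3,4\}\}$ and $G_{\rm no}=\{\emptyset,\{1,2\},\{1,3\}\}$. A yes-instance lies in $\mathcal C$. A no-instance has $m$ disjoint violating triples and $2m+1$ members.

In both cases, condition on the samples being nonempty and lying in distinct copies. This fails with probability $O(q^2/m)$. The samples are then uniform disjoint sets whose sizes have the same law for both gadgets. In case 1, guess $1$ exactly when $|y|\le1$ or $y$ lies inside a sample. In case 2, guess $1$ exactly when $y$ is empty or is a sample.

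A guess is wrong only if $|y|\ge2$, the set $y$ lies within one copy, and $y$ has a coordinate outside all the samples. Given the samples, such a coordinate shares a copy with any other fixed coordinate with probability at most $r/(rm-rq-1)=O(1/m)$. Lemma 18 applies with $q=\Omega(\sqrt m)$.

**Case 3.** Let $\sigma$ be a uniform permutation of $[2m]$. The yes-instance is the chain $\{\sigma([2j-1]):j\in[m]\}$, which is definable by implications and literals. The no-instance also contains the sets $\sigma([2j-2]\cup\{2j\})$. It has $m$ disjoint violating triples, so it is $1/2$-far.

Let $\Delta=200q$. Condition on the sample sizes being at distance at least $\Delta$ from one another, from $0$ and from $2m$. This fails with probability $O(q^3/m)$. Swapping $\sigma(2j-1)$ with $\sigma(2j)$ preserves the no-instance, so in both cases we may assume that every sample is the image of a prefix. The samples then have the same law. Their sizes cut $[2m]$ into segments of length at least $\Delta$, and given the samples, $\sigma$ maps each segment uniformly onto a known set.

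Guess $1$ exactly on the samples. A wrong guess on $y$ means that $y=\sigma(I)$ for one of at most two index sets $I$ of size $|y|$, where $I$ is not a sampled prefix. Such an $I$ splits some segment, so this has probability at most $2/\Delta$. Lemma 18 applies with $q=\Omega(m^{1/3})$. ∎

Case 1 with $N=2^n$ proves Theorem 5.

### 6.6 Intersectingness

The other property named in [CPP+25] is not a closed class, but it has a short analysis.

**Proposition 22.** *For fixed $\varepsilon\le1/2$ and $n\ge10\log N$, testing whether $A$ is an intersecting family takes $\Theta(\sqrt N)$ calls.*

*Proof.* For the upper bound, first query $\emptyset$ and reject if it is present. Deleting the members of a maximal matching of disjoint pairs then leaves an intersecting family. So if $A$ is $\varepsilon$-far, the matching has at least $\varepsilon|A|/2$ pairs, and $O(\sqrt{N/\varepsilon})$ samples contain one of them with probability at least $2/3$.

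For the lower bound, $\lfloor N/2\rfloor$ uniform sets form an intersecting family with probability $1-o(1)$. Adding their complements makes the family $1/2$-far. Condition on no index being sampled twice, and guess $1$ exactly on the samples. A guess is wrong with probability at most $N/2^n$ unless the query is the complement of a sample.

To hide the complements, reserve $\lceil3\log N\rceil$ of the coordinates, and apply the construction as follows. On the reserved coordinates, give the two sets of each pair the first two parts of a uniform partition into three parts. On the other coordinates, let them be uniform and complementary. The yes-instance keeps one set from each pair, and is intersecting except with probability $N^2(3/4)^{7\log N-1}=o(1)$. The no-instance keeps both. Now a partner equals any fixed query with conditional probability at most $2^{-w}$, where $w$ is the number of reserved coordinates outside the sample. We also condition on $w\ge\log N$ for every sample. By Hoeffding's inequality this fails with probability at most $qe^{-(2/3)\log N}\le qN^{-0.9}$. Every guess is then wrong with probability $O(1/N)$, as only the partner of a sample with the complementary unreserved part can match the query, and we may condition on the samples' unreserved parts being distinct. Lemma 18 applies with $q=\Omega(\sqrt N)$. ∎

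## 7 Putting it together: Proof of Theorem 4

Fact 7 and Lemma 8 show that the table is complete.

**Type A.** This is Lemma 14.

**Type B.** The upper bound is Lemma 15. For the lower bound, take a function $f_0$ on $\lfloor\log N\rfloor-2$ variables, and set $f=f_0\vee\bar y_1\vee\bar y_2$. If $f_0$ is a down-set, then so is $f$. If $f_0$ is $\varepsilon_1$-far from down-sets in the standard sense, then $f$ is $\varepsilon_1/4$-far from them. Every other member of $\mathcal C$ implies a positive literal, and so has density at most $1/2$. Since $f$ has density at least $3/4$, it is $1/4$-far from those members. A sample of $f$ can be simulated with $O(1)$ expected queries to $f_0$. Fact 6(b) therefore gives $Q_{\mathcal C}=\tilde\Omega((\log N)^{1/3})$.

**Type C.** The lower bounds are the three cases of Lemma 21. Classes of types C1 and C3 consist of $k$-CNFs for a fixed $k$, so $\log|\mathcal C_n|=O(n^k)$. Lemma 12 then gives $O(\min(n,N)^k/\varepsilon)$ calls. For C2, Lemmas 12 and 15 give $O(\min(n,N)/\varepsilon)$ calls.

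**Type D.** For D1, the bounds are Lemmas 12 and 19. For D2, they are Theorems 1 and 3(b). ∎
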